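# Variance Reduction from Minibatch Comparisons for Black-box Stochastic Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The distributed evolution strategy (DES) of He et al. accesses a smooth nonconvex stochastic objective only by asking which of two points has the smaller minibatch loss. In dimension $n$, its convergence theorem yields an $\epsilon$-stationary point after $O(n^3\epsilon^{-6})$ sample evaluations per worker. The best later bound we know for such comparisons is $O(n\epsilon^{-4})$. Under the assumptions of DES, we give a comparison-based method that needs $\tilde O(n\epsilon^{-3})$ evaluations in total. This is the order that variance reduction attains with numerical function values. The method converges for every step-size constant and requires only bounded variance of the noise. Most of its comparisons involve one or two samples, and a few involve large minibatches. We prove that the large ones are necessary, however many workers are available.

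## 1 Introduction

This paper is about the problem

$$\min_{x\in\mathbb R^n} f(x)=\mathbb E[F(x;\xi)],\tag{1}$$

where each $F(\cdot;\xi)$ is smooth and possibly nonconvex. A method may draw samples of $\xi$, but it learns about them only through *comparisons*. It names two points $x,y$ and a minibatch $\mathcal D$ of samples already drawn, and is told whether

$$f_{\mathcal D}(y)\le f_{\mathcal D}(x),\qquad f_{\mathcal D}=\frac1{|\mathcal D|}\sum_{\xi\in\mathcal D}F(\cdot;\xi).\tag{2}$$

This comparison has *cost* $|\mathcal D|$. A sample may appear in several minibatches and is charged each time. The goal is a point $z$ with $\mathbb E\|\nabla f(z)\|\le\epsilon$.

Query (2) is the acceptance test of DES, proposed by He, Zheng, Chen, Zhou, Luo and Lin [1]. Let $L$ be the smoothness constant, $\sigma^2$ the gradient variance and $\Delta$ the initial gap. Fix the momentum and the number of local steps. Their main result [1, Theorem 2] states that $T$ rounds with minibatch size $b\ge\sqrt T$ and any step-size constant $\alpha>0$ give

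$$\frac1T\sum_{t<T}\mathbb E\|\nabla f(x_t)\|=O\!\left(\frac{\Delta}{\alpha T^{3/4}}+\frac{\alpha Ln+\sigma\sqrt n}{T^{1/4}}\right).\tag{3}$$

The bound does not depend on the number $M$ of workers. With $\alpha=\Theta(n^{-1/2})$ it corresponds to a cost of $O(n^3\epsilon^{-6})$ per worker. Chayti et al. [2] have since obtained $O(n\epsilon^{-4})$ from comparisons. With numerical function values, variance reduction gives $O(n\epsilon^{-3})$ [3].

Two obstacles separate the last two bounds. First, variance reduction subtracts gradients taken at different points, while comparisons do not reveal the lengths of gradients. Second, under bounded variance, rare samples with very large gradients can determine the direction of the mean.

We propose *weighing-based comparison search* (WCS), which overcomes both. Our results are as follows.

- WCS reaches accuracy $\epsilon$ at total cost $\tilde O(n\epsilon^{-3})$, under the assumptions used for (3).
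- Without knowledge of $L$, $\sigma$ or $\Delta$, it converges at rate $T^{-1/2}$ with average cost $\tilde O(n\sqrt T)$ per step.
- Every method whose minibatches have size at most $b$ has worst-case error of order at least $\min\{\sigma/\sqrt b,\sqrt{L\Delta}\}$. So the exponent $1/4$ in (3) cannot be improved while all minibatches have size about $\sqrt T$.

Section 2 reviews earlier work. Section 3 presents WCS and its guarantee, Section 4 gives the lower bound, and Section 5 concludes. Proofs are in the appendices.

**Notation.** The norm is Euclidean, $e_i$ is the $i$-th basis vector, and $a_+=\max\{a,0\}$. For a sample $j$ we write $g_j(x)=\nabla F(x;j)$. All lines pass through the origin. If $V$ is a line or $\{0\}$, then $|v|_V$ is the distance from $v$ to $V$. The sine of the angle between two lines, or between unit vectors spanning them, is written $\sin(\cdot,\cdot)$ and satisfies the triangle inequality. $\Pi_\rho$ is the projection onto the ball of radius $\rho$ about $0$. The letter $C$ denotes absolute constants, and $\tilde O$ hides logarithmic factors.

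## 2 Related work

The stochastic three points method [4] needs $O(n\epsilon^{-2})$ comparisons on a deterministic objective. Its minibatch version [5] costs $O(n^3\epsilon^{-6})$. The closest result to ours is [2, Theorem 4.3], which gives $O(nL\Delta\sigma^2\epsilon^{-4})$ under our assumptions and matches zeroth-order SGD [6]. That paper also has a finite-sum variant, which uses full passes over the data and Lipschitz components. It argues that direct adaptations of momentum-based variance reduction bring no gain. Ye [7] matches the order of [6] with a rank-based method under different assumptions.

For deterministic objectives, gradient directions can be computed from comparisons [8, 9]. Algorithm 1 below is the procedure of Zhang and Li [9], which we reanalyze to obtain an additive error bound. Recent work uses comparisons under higher-order smoothness [10] and for accelerated convex optimization [11, 12]. A different noisy comparison model is studied in [13].

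We borrow several standard tools. The multilevel estimator follows SPIDER [3] and nested variance reduction [14]. The robust mean is the Nemirovsky–Yudin rule described in [15]. Lemma 6 is a sample compression argument [16]. The lower bound uses rare large gradients, as do the counterexamples to signSGD in [17]. The new parts are the weighing of samples, an update that needs no common unit of length, and the treatment of points where weighing is impossible.

## 3 The Proposed Method: WCS

We keep the assumptions of [1, Theorem 2]. Throughout, $f(x_0)-\inf f\le\Delta$ and $L,\Delta>0$.

**Assumption 1.** For every $\xi$, the map $g_\xi$ is $L$-Lipschitz.

**Assumption 2.** For every $x$, $\mathbb E g_\xi(x)=\nabla f(x)$ and $\mathbb E\|g_\xi(x)-\nabla f(x)\|^2\le\sigma^2$.

**Assumption 3.** Samples are drawn independently from the law of $\xi$.

The inputs are a step-size $\eta>0$, an epoch length $q=2^H\ge2$ and a number of epochs $R\ge1$. Put $T=qR$ and

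$$\ell=\lceil c_0\log T\rceil,\quad P=(\ell T)^3,\quad\gamma=P^{-3},\quad N_k=\ell^3q2^k,\quad\theta_k=\frac{100}{\ell2^k}\quad(0\le k\le H).$$

Here $c_0$ is a sufficiently large absolute constant. In particular, $\ell\ge\max\{100,H\}$.

### 3.1 Weighing samples by comparisons

Fix a point $x$. For a minibatch $\mathcal D$ of one or two samples, call a vector $w$ *uphill* if $f_{\mathcal D}(x+\mu w)>f_{\mathcal D}(x)$, where $\mu=\eta\gamma^5/(8n^{3/2})$.

> **Algorithm 1: Direction$(\mathcal D,x)$**
> 1. Set $\tilde e_i=e_i$ if $e_i$ is uphill, and $\tilde e_i=-e_i$ otherwise.
> 2. Set $m=1$. For $i=2,\dots,n$, replace $m$ by $i$ if $\tilde e_i-\tilde e_m$ is uphill.
> 3. For each $i\ne m$, bisect $[0,1]$ for $J=\lceil\log_2(8P\sqrt n/\gamma^5)\rceil$ steps. The midpoint $c$ becomes the upper end if $c\tilde e_m-\tilde e_i$ is uphill, and the lower end otherwise. Let $c_i$ be the final lower end.
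> 4. Set $c_m=1$ and return $\sum_ic_i\tilde e_i$, normalized to unit length.

Write $u_i$ and $u_{ij}$ for the outputs on the minibatches $\{i\}$ and $\{i,j\}$. By the law of sines, the directions of two nonparallel vectors and of their sum determine the ratio of their lengths. So when $\sin(u_i,u_j)\ge\gamma$, we estimate $\|g_i(x)\|/\|g_j(x)\|$ by

$$w_{ij}=\frac{\sin(u_j,u_{ij})+\gamma^6}{\sin(u_i,u_{ij})+\gamma^6}=\frac1{w_{ji}}.$$

Let $h,h'$ be samples with $\sin(u_h,u_{h'})\ge2\gamma$ and $w_{h'h}\ge\gamma$. This pair *measures* any sample $j$ at $x$ by

$$\hat m_j=\begin{cases}w_{jh}&\text{if }\sin(u_j,u_h)\ge\gamma,\\ w_{jh'}w_{h'h}&\text{otherwise,}\end{cases}\qquad\hat g_j=\hat m_ju_j.$$

The vector $\hat g_j$ estimates $g_j(x)$ in the unknown unit $\|g_h(x)\|$. A value $\hat m_j>\gamma^{-2}$ is called an *overflow*.

The next routine returns either a usable pair, called a *ruler*, or a line close to all gradients of a sample set $A$.

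> **Algorithm 2: Survey$(A,x)$**
> 1. Compute $u_j$ for all $j\in A$, and pick any $h\in A$.
> 2. While some undiscarded $i$ has $\sin(u_i,u_h)\ge2\gamma$: if $w_{ih}\le1$, discard $i$; otherwise discard $h$ and set $h=i$.
> 3. Let $O=\{i\in A:\sin(u_i,u_h)\ge2\gamma\}$. If some $h'\in O$ has $w_{h'h}\ge\gamma$, pick one and measure all of $A$ with $(h,h')$. If every $\hat m_j\le1/\gamma$, return the ruler $(h,h')$.
> 4. In all other cases, return the line $\mathbb Ru_h$.

### 3.2 Implementation of WCS

**Votes and paths.** A *vote* on $(y,y')$ tests $f_{\mathcal D}(y')\le f_{\mathcal D}(y)$ on $8\ell+1$ fresh minibatches of size $4\ell^2q^2$. It is *down* if the majority answer is yes, and *up* otherwise.

A *path* along lines $V_0,\dots,V_{q-1}$ has steps $y_{t+1}=y_t-\eta d_t$, where $d_t\in V_t$ is a unit vector. To choose $d_0$, take a unit $d\in V_0$ and vote on $(y_0,y_0-\eta d)$. Set $d_0=d$ if the vote is down, and $d_0=-d$ otherwise. For $t\ge1$, choose the sign so that $\langle d_t,d_{t-1}\rangle\ge0$.

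It is therefore enough to track the line of the gradient. The sign can become wrong only near a stationary point.

**Tracking.** A *block* of level $k$ is a dyadic interval of $2^k$ steps in $\{0,\dots,q-1\}$. Its *parent* is the block of level $k+1$ containing it. To *open* a block at time $t$, store $y_t$ and a ruler at $y_t$, draw a fresh set $S$ of $N_k$ samples, and store a vector $v$ computed as follows.

For $k=H$, measure $S$ at $y_t$ and split it into $\ell^2$ equal groups. Let $v$ be the group mean that is the center of the smallest ball containing more than half of the group means.

For $k<H$, let $y_s$ and $v'$ be the parent's point and vector. Measure $S\cup W$ at $y_t$, where $W$ is a set of at most two samples chosen in Algorithm 5. Let $j^*$ maximize $\hat m_j$. Measure $S\cup\{j^*\}$ at $y_s$ with the parent's ruler, and mark these measurements with primes. With $\bar g,\bar g'$ the means of $\hat g_j,\hat g'_j$ over $S$, set

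$$v=\bar g+\Pi_{\theta_k\hat m_{j^*}}\!\left(\frac{\hat m_{j^*}}{\hat m'_{j^*}}\,(v'-\bar g')\right).\tag{4}$$

The ratio in (4) converts between the units at the two points. It is accurate when the gradient of $j^*$ is large. When that gradient is small, $\bar g$ is already accurate, and the projection keeps the correction small.

> **Algorithm 3: Track$(x,W)$**
>
> Set $y_0=x$. For $t=0,\dots,q-1$:
> 1. Draw a fresh set $S_t$ of $N_0$ samples and run Survey$(S_t\cup W,y_t)$.
> 2. If it returns a line, call that line $V_t$.
> 3. If it returns a ruler, use it to open every unopened block containing $t$, from the highest level down. Let $V_t$ be a line containing the vector of the level-0 block.
> 4. Take step $t$ of the path along $V_t$.
>
> If a measurement overflows, abort and return the point where it was taken. Otherwise return the path.

**Selecting a point.** A vote on an index interval $[i,j]$ means a vote on $(y_i,y_j)$.

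> **Algorithm 4: Select$(y_0,\dots,y_q)$**
> 1. Set $I=[0,q]$. While $I$ has length greater than 1, vote on both halves. Replace $I$ by a half voted up if there is one, and by a uniformly random half otherwise.
> 2. Write $I=[\tau,\tau+1]$. If $\tau=0$ or $I$ was voted down, return $y_\tau$.
> 3. Set $(i,j)=(0,\tau)$. While $j-i>1$, let $m=\lfloor(i+j)/2\rfloor$ and vote on $[m,m+1]$. Set $i=m$ if down, and $j=m$ if up. Return $y_i$.

The main loop looks for a set $W$ that represents the rare large gradients, and then tracks.

> **Algorithm 5: WCS**
>
> For $r=0,\dots,R-1$:
> 1. Survey a fresh pool of $N_H$ samples at $x_r$.
> 2. If this returns a line $V$, form the straight path from $x_r$ with all $V_t=V$. Let $z$ be its selected point, and survey a second fresh pool of $N_H$ samples at $z$.
> 3. If the last survey returned a ruler, let $W$ consist of two samples of its pool: one, $j_1$, maximizing $\|\hat g_j\|$, and one maximizing the distance from $\hat g_j$ to $\mathbb R\hat g_{j_1}$.
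> 4. If the surveys returned two lines $V,V'$, set $W=\emptyset$. If moreover $\sin(V,V')<1/2$, set $z_r=z$ and go to step 6.
> 5. Run Track$(x_r,W)$. Let $z_r$ be the returned point if it aborts, and the selected point of its path otherwise.
> 6. Set $x_{r+1}=x_r$. For each path completed in this epoch, vote on $(x_{r+1},y_q)$ and set $x_{r+1}=y_q$ if down.
>
> Output a uniformly random element of $z_0,\dots,z_{R-1}$.

### 3.3 Convergence properties

**Theorem 1.** *Let Assumptions 1–3 hold. For every $\eta>0$, $q=2^H\ge2$ and $R\ge1$, with $T=qR$, Algorithm 5 satisfies*

$$\frac1R\sum_{r<R}\mathbb E\|\nabla f(z_r)\|\le C\left(\frac{\Delta}{\eta T}+L\eta+\frac\sigma q\right).\tag{5}$$

*It accesses $F$ only through (2), and its total cost is $O(nqT\log^5(nT))$ on every run.*

**Remark (Convergence rate).** Let $\epsilon^2\le L\Delta$ and $\epsilon'=\epsilon/(3C)$. Take $\eta=\epsilon'/L$, let $q$ be the least power of two that is at least $\max\{2,\sigma/\epsilon'\}$, and let $R=\lceil L\Delta/(q\epsilon'^2)\rceil$. Then (5) is at most $\epsilon$, and the cost is

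$$\tilde O\!\left(n\left(\frac{L\Delta\sigma}{\epsilon^3}+\frac{L\Delta+\sigma^2}{\epsilon^2}\right)\right).$$

The leading term improves on [2] by the factor $\sigma/\epsilon$, up to logarithms.

| Method | Feedback | Cost |
|---|---|---|
| DES [1] | comparisons | $O(n^3\epsilon^{-6})$ per worker |
| Random search [2] | comparisons | $O(n\epsilon^{-4})$ |
| **WCS** | **comparisons** | $\tilde O(n\epsilon^{-3})$ |
| SPIDER [3] | function values | $O(n\epsilon^{-3})$ |

**Remark (Adaptivity).** Let $T$ be a power of four, $q=R=\sqrt T$ and $\eta=\alpha/\sqrt T$ for any $\alpha>0$. Then (5) becomes

$$C\,\frac{\Delta/\alpha+\alpha L+\sigma}{\sqrt T}.$$

No problem constant is used. The cost $\tilde O(nT^{3/2})$ is what one DES worker spends in $T$ rounds with $b=\sqrt T$ and $\tilde O(n)$ local steps.

**Remark (Workers).** One worker can run WCS without communication. If $M\le n$ workers can query the same samples, for instance through shared seeds, they can divide the coordinates in Algorithm 1. Step 2 then becomes a knockout tournament, which the proof of Lemma 1 permits. The parallel cost is $\tilde O(nqT/M)$, with $O(\log(2n))$ synchronizations per direction.

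## 4 Methods with Bounded Minibatches

WCS uses minibatches of size $\tilde O(q^2)$ in its votes. The next result shows that this size cannot be reduced, apart from logarithms.

**Theorem 2.** *Let $n,b\ge1$ and $L,\sigma,\Delta>0$. Consider any randomized method, with any number of workers and queries, that accesses $F$ only through (2) with $|\mathcal D|\le b$, counting repetitions. There is an instance satisfying Assumptions 1–3, with initial gap at most $\Delta$, on which its output $z$ obeys*

$$\mathbb E\|\nabla f(z)\|\ge\min\left\{\frac{\sigma}{\sqrt{45b}},\sqrt{2L\Delta}\right\}.$$

**Remark (Minibatching).** For $b=\lceil\sqrt T\rceil$ and large $T$, this bound has order $\sigma T^{-1/4}$. No choice of step-sizes, momentum, mutation law or number of workers removes that term from (3) at this minibatch size. WCS avoids it by combining many very small comparisons with a few large ones.

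## 5 Conclusion

Minibatch comparisons are enough for variance reduction: they yield an $\epsilon$-stationary point at cost $\tilde O(n\epsilon^{-3})$. This is a result about oracle complexity. WCS uses exact comparisons at a polynomially small radius, its logarithmic factors are large, and we have not tested it numerically. We do not prove a matching lower bound on the total cost. It remains open whether the same cost can be divided among workers that share no samples.

## Appendix A: Conventions and Fundamental Lemmas

**Normalization.** Dividing $F$ by $\Delta/(\eta T)+L\eta+\sigma/q$ changes no comparison. Except in Appendix C, we therefore assume

$$L\eta\le1,\qquad\sigma\le q,\qquad\Delta\le\eta T,$$

and we must bound the left side of (5) by a constant. Put $\zeta=1/P$ and $p_k=2\ell/N_k=2/(\ell^2q2^k)$.

Every path point $y$ lies within $T\eta$ of $x_0$, and $\|\nabla f(x_0)\|^2\le2L\Delta\le2T$. Hence, on every run,

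$$\|\nabla f(y)\|\le2T\quad\text{whenever }\|y-x_0\|\le T\eta.\tag{6}$$

**Failures.** We call each of the following a *failure*.

- **(F1)** A sample drawn outside a vote has $\|g_\xi(x_0)-\nabla f(x_0)\|>P/2$.
- **(F2)** A vote on $(y,y')$ is down although $f(y')-f(y)>\|y'-y\|/\ell$, or up although $f(y')-f(y)<-\|y'-y\|/\ell$.
- **(F3)** The conclusion of Lemma 6(b) is false for a pool or a set $S_t$, at the point where it is surveyed.
- **(F4)** One of the concentration statements in the proof of Lemma 4 is false for an opened block.

At most $(H+4)\ell^3q^2R\le2\ell^4qT$ samples are drawn outside votes. By Chebyshev's inequality, (F1) has total probability at most $2\ell^4T^2\cdot4T^2/P^2\le1/(2T)$.

For (F2), integrating the gradient along the segment shows that $F(y';\xi)-F(y;\xi)$ has variance at most $\sigma^2\|y'-y\|^2$. Each minibatch of the vote thus errs by more than $\|y'-y\|/\ell$ with probability at most $1/4$. By Hoeffding's inequality, the vote fails with probability at most $e^{-\ell}$.

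There are $O(T)$ events of types (F2)–(F4). Each concerns fresh samples and has probability at most $P^2e^{-\ell}$ given the past. For large $c_0$, the event $\mathcal E$ that no failure ever occurs therefore satisfies

$$\mathbb P(\mathcal E^c)\le1/T.\tag{7}$$

Lemmas 1–4 hold as long as no failure has occurred. In that case every sample passed to Algorithm 1 has gradient norm at most $P/2+2T\le P$. Every surveyed set has at most $P$ elements.

**Lemma 1.** *Let $|\mathcal D|\le2$ and $g=\sum_{j\in\mathcal D}g_j(x)$. The output $u$ of Algorithm 1 satisfies $\big\|g-\|g\|u\big\|\le\gamma^5$.*

*Proof.* Put $\beta=2L\mu\le\gamma^5/(4n^{3/2})$. Every tested vector has $\|w\|^2\le2$. By smoothness, $\langle g,w\rangle\ge-\beta$ if $w$ is uphill, and $\langle g,w\rangle\le\beta$ otherwise.

Let $\chi_i=\langle g,\tilde e_i\rangle$. Step 1 gives $\chi_i\ge-\beta$. In step 2 each loser exceeds its winner by at most $\beta$, so $\chi_m\ge\chi_i-n\beta$ for any order of elimination. In step 3 the lower end $c$ always satisfies $c\chi_m-\chi_i\le\beta$, and the upper end $c'$ always satisfies $c'\chi_m-\chi_i\ge-n\beta$. Since $\|g\|\le2P$,

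$$\Big\|g-\chi_m\sum_ic_i\tilde e_i\Big\|\le\sqrt n\,(n\beta+2P\,2^{-J})\le\gamma^5/2.$$

If $\chi_m\ge0$, then $g$ is within $\gamma^5/2$ of a nonnegative multiple of $u$, and the claim follows. If $\chi_m<0$, then all $|\chi_i|\le n\beta$, so $\|g\|\le\gamma^5/4$ and the claim again follows. ∎

**Lemma 2.** *Consider Survey$(A,x)$, with all gradients taken at $x$.*

*(a) If it returns a line $V$, then $|g_j|_V\le\zeta$ for all $j\in A$.*

*(b) If it returns a ruler $(h,h')$ and $\lambda=\|g_h\|$, then $\|\lambda\hat g_j-g_j\|\le\zeta$ for every sample measured without overflow.*

*(c) If a measurement with that ruler overflows, then $\|g_i\|\le\zeta$ for all $i\in A$.*

*Proof.* Write $m_j=\|g_j\|$. Suppose $\sin(u_i,u_j)\ge\gamma$, and let $s_i$ and $s_j$ be the denominator and numerator of $w_{ij}$. Project $g_i$, $g_j$ and their sum onto $u_{ij}^\perp$. Lemma 1, applied three times, gives

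$$|m_is_i-m_js_j|\le3\gamma^5+P\gamma^6\le4\gamma^5.$$

Also $s_i(1+w_{ij})=s_i+s_j\ge\gamma$. Hence

$$|m_i-w_{ij}m_j|\le4\gamma^4(1+w_{ij}).\tag{8}$$

A measurement through $h'$ has error at most $4\gamma^4(1+2w_{jh'}+\hat m_j)$, by two uses of (8), and $w_{jh'}\le\hat m_j/\gamma$. So every measurement satisfies

$$|m_j-\hat m_jm_h|\le12\gamma^3(1+\hat m_j).\tag{9}$$

In particular,

$$\hat m_j\ge c\ge1\quad\Longrightarrow\quad m_h\le P/c+24\gamma^3.\tag{10}$$

By (8), each discarded sample exceeds the winner of its duel in norm by at most $8\gamma^4$. Every member of $O$ was discarded, and there are at most $P$ duels. So $m_i\le m_h+\gamma^3$ for $i\in O$.

(a) If $j\notin O$, then $|g_j|_V\le2\gamma P+\gamma^5\le\zeta$. Now let $j\in O$. If no $h'$ exists, (8) gives $m_j\le\gamma P+8\gamma^4\le\zeta$. Otherwise some measurement exceeded $1/\gamma$, and (10) gives $m_j\le\gamma P+25\gamma^3\le\zeta$.

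(b) By (9) and Lemma 1, the error is at most $24\gamma+\gamma^5\le\zeta$.

(c) By (10), $m_h\le\gamma^2P+24\gamma^3$. Each $i\in A$ has $\hat m_i\le1/\gamma$, so (9) gives $m_i\le\gamma P+48\gamma^2\le\zeta$. ∎

For $V$ a line or $\{0\}$, define $\omega(y,V)=\max_{j\in W}|g_j(y)|_V$, with $\omega=0$ if $W$ is empty. The next lemma says that $W$ controls the contribution of rare samples.

**Lemma 3.** *Suppose Track$(x_r,W)$ is called. For all $y$ with $\|y-x_r\|\le q\eta$, all $V$, all $k$, and every set $B$ of values of $\xi$ with $\mathbb P(B)\le p_k$,*

$$\mathbb E_\xi\big[|g_\xi(y)|_V\,\mathbb I_B\big]\le45p_k\,\omega(y,V)+C/\ell.$$

*Proof.* By Lemma 7 and $p_kq\le2/\ell^2$, it suffices to show that

$$|g_\xi(y)|_V\le9\omega(y,V)+21q\tag{11}$$

outside a set of probability at most $2p_H$.

Suppose a pool gave a ruler at a point $y^\circ$. Apply Lemma 6(a) to the vectors $\lambda\hat g_j$ and use Lemma 2(b). Every pool member then has $|g_j(y^\circ)|_V\le3\omega(y^\circ,V)+4\zeta$. By Lemma 6(b),

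$$|g_\xi(y^\circ)|_V\le9\omega(y^\circ,V)+12\zeta$$

outside a set of probability at most $p_H$. Each gradient changes by at most $2q$ between $y^\circ$ and $y$, which gives (11).

Otherwise the pools gave lines $U,U'$ with $\sin(U,U')\ge1/2$, at two points at distance at most $q\eta$. By Lemmas 2(a) and 6(b), outside a set of probability at most $2p_H$,

$$\tfrac12\|g_\xi(x_r)\|\le|g_\xi(x_r)|_U+|g_\xi(x_r)|_{U'}\le6\zeta+q.$$

Then $\|g_\xi(y)\|\le12\zeta+3q$, and (11) holds again. ∎

**Lemma 4.** *In Track, $|\nabla f(y_t)|_{V_t}\le C$ at every step. If Track aborts and returns $y$, then $\|\nabla f(y)\|\le C$.*

*Proof.* **Lines and aborts.** Suppose all gradients of $S_t\cup W$ at $y_t$ are within $\zeta$ of $V$. Apply Lemma 6(b) to $S_t$, and Lemma 3 to its exceptional set. This gives

$$|\nabla f(y_t)|_V\le\mathbb E_\xi|g_\xi(y_t)|_V\le3\zeta+45p_0\zeta+C/\ell\le C.$$

By Lemma 2(a), this covers the steps where Survey returns a line. By Lemma 2(c) with $V=\{0\}$, it also covers an abort, at either the current point or a parent's point.

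It remains to treat a block opened at time $t$. Let $\lambda$ be the unit of its ruler, as in Lemma 2(b), and put $\nu=\lambda v-\nabla f(y_t)$. We show $\|\nu\|\le C$. At level 0 this proves the lemma, since $\lambda v\in V_t$.

**Level $H$.** Each group has $\ell q^2$ samples, so its true mean gradient is within 1 of $\nabla f(y_t)$ with probability at least $3/4$. With probability at least $1-e^{-\ell}$, this holds for more than half of the groups. After scaling by $\lambda$, their measured means are within 2 of $\nabla f(y_t)$. The chosen ball then has scaled radius at most 4 and contains one of them. Thus $\|\nu\|\le6$.

**Concentration at level $k<H$.** Condition on the past and write $N=N_k$. Choose $\tau\ge0$ with

$$\mathbb P(\|g_\xi(y_t)\|>\tau)\le p_k\le\mathbb P(\|g_\xi(y_t)\|\ge\tau).$$

Each of the following holds with probability at least $1-e^{-\ell}$.

1. Some $j\in S$ has $\|g_j(y_t)\|\ge\tau$.
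2. At most $6\ell$ members of $S$ have $\|g_j(y_t)\|>\tau$.
3. The mean over $S$ of $g_j(y_t)\mathbb I\{\|g_j(y_t)\|\le\tau\}$ is within $3\tau\sqrt{\ell/N}$ of its expectation.
4. The mean over $S$ of $g_j(y_t)-g_j(y_s)$ is within $3\cdot2^{k+1}\sqrt{\ell/N}$ of its expectation.

The first two are binomial tail bounds with $Np_k=2\ell$. The last two follow from Lemma 8, using $0\le t-s\le2^{k+1}-1$ for the fourth.

Let $\rho_0=\max_{j\in S\cup W}\|g_j(y_t)\|$. Statements 1–3 and Lemma 3 with $V=\{0\}$ show that the true mean gradient of $S$ at $y_t$ differs from $\nabla f(y_t)$ by at most

$$3\rho_0\sqrt{\ell/N}+6\rho_0\ell/N+90\rho_0\ell/N+C/\ell\le\theta_k\rho_0+C/\ell.$$

Here we used $\sqrt{\ell/N}\le1/(\ell2^k)$.

Let $\lambda'$ and $\nu'$ be the parent's unit and error, and define

$$\rho=\lambda\hat m_{j^*},\quad\rho'=\lambda'\hat m'_{j^*},\quad\delta=\lambda\bar g-\nabla f(y_t),\quad\delta'=\lambda'\bar g'-\nabla f(y_s).$$

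The preceding bound, statement 4, Assumption 1 and Lemma 2(b) give

$$\|\delta\|\le\theta_k\rho+C/\ell,\qquad\|\delta-\delta'\|\le8/\ell,\qquad|\rho-\rho'|\le2^{k+1}.\tag{12}$$

**The update.** First suppose $\rho'\le\ell2^{k+1}$. Then $\theta_k\rho\le400$, and (4) gives $\|\nu\|\le\|\delta\|+\theta_k\rho\le C$, whatever the parent's error.

Now suppose $\rho'>\ell2^{k+1}$, and put $\kappa=\rho/\rho'$. Then $|\kappa-1|\le2^{k+1}/\rho'\le1/\ell$. Multiplying (4) by $\lambda$ gives

$$\nu=\delta+\Pi_{\theta_k\rho}\big(\kappa(\nu'-\delta')\big).$$

By (12), $\|\delta+\Pi_{\theta_k\rho}(-\delta)\|\le C/\ell$. Since the projection is nonexpansive,

$$\|\nu\|\le C/\ell+\kappa\|\nu'\|+\kappa\|\delta-\delta'\|+|1-\kappa|\,\|\delta\|.$$

The last term is at most $2^{k+1}\theta_k\kappa+C/\ell=200\kappa/\ell+C/\ell$. Hence

$$\|\nu\|\le(1+1/\ell)\|\nu'\|+C/\ell.$$

A block has at most $H\le\ell$ ancestors. Iterate this inequality from the nearest ancestor that has level $H$ or falls under the first case. The result is $\|\nu\|\le C$. ∎

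For a completed path, define the slopes $a_t=(f(y_t)-f(y_{t+1}))/\eta$, and let $\bar a$ be their average. By smoothness,

$$|a_t-\langle\nabla f(y_t),d_t\rangle|\le1/2.\tag{13}$$

**Lemma 5.** *Condition on a history without failures that ends with a completed straight or tracked path. If Select returns $y_{t^*}$, then $\mathbb E\big[|a_{t^*}|\,\mathbb I_{\mathcal E}\big]\le\bar a_++C$.*

*Proof.* We first show

$$a_0\ge-2,\qquad\text{and}\qquad a_{t+1}\le1\ \Longrightarrow\ a_t\le C.\tag{14}$$

The slopes of the two possible first steps sum to at least $-L\eta\ge-1$. So the initial vote ensures $a_0\ge-1-1/\ell$.

On a straight path, $|a_t-a_{t+1}|\le1$. On a tracked path, put $\chi_t=\langle\nabla f(y_t),d_t\rangle$. Lemma 4 and smoothness give $\|\chi_td_t-\chi_{t+1}d_{t+1}\|\le C$. Taking the inner product with $d_t$ and using $\langle d_t,d_{t+1}\rangle\in[0,1]$ yields $\chi_t\le(\chi_{t+1})_++C$. With (13), this proves (14).

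For an interval $I$, let $a(I)$ be its average slope and $\psi(I)=(a(I)+1/\ell)_+$. Set $\psi$ to zero once a vote has failed. A correct down vote implies $a(I)\ge-1/\ell$, and a correct up vote implies $a(I)\le1/\ell$.

Consider one halving in step 1. If it moves to a half voted up, the new $\psi$ is at most $2/\ell$. If both halves are correctly voted down, their $\psi$-values average to $\psi(I)$, and the choice between them is uniform. So each halving raises $\mathbb E\psi$ by at most $2/\ell$, and

$$\mathbb E\,\psi([\tau,\tau+1])\le\bar a_++(2H+1)/\ell\le\bar a_++3.$$

Assume $\mathcal E$ holds. If step 2 returns, then $a_\tau\ge-2$, so $|a_\tau|\le\psi([\tau,\tau+1])+2$. Otherwise step 3 maintains $a_i\ge-2$ and $a_j\le1$, and it ends with $j=i+1$. Then (14) gives $|a_i|\le C$. ∎

## Appendix B: Proof of Theorem 1

**Accuracy.** Define

$$D_r=\frac{f(x_r)-f(x_{r+1})}{q\eta}+1.$$

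On every run, $\sum_rD_r\le\Delta/(q\eta)+R\le2R$.

Step 6 uses at most two votes, over distances at most $q\eta$ and $2q\eta$. So on $\mathcal E$, the value $f(x_{r+1})$ exceeds the least value of $f$ at $x_r$ and the path ends by at most $3q\eta/\ell\le q\eta$. Hence on $\mathcal E$ we have $D_r\ge0$, and $\bar a_+\le D_r$ for each path completed in epoch $r$.

Let $X_r$ and $Y_r$ be the values of $|a_{t^*}|$ for the straight and the tracked path of epoch $r$. Set each to zero if that path is not completed. By (6), $\bar a\le2T$ on every run. Lemma 5 and (7) therefore give

$$\mathbb E[X_r\mathbb I_{\mathcal E}]\le\mathbb E[D_r\mathbb I_{\mathcal E}]+2T\,\mathbb P(\mathcal E^c)+C\le\mathbb E[D_r\mathbb I_{\mathcal E}]+C,$$

and the same bound holds for $Y_r$.

On $\mathcal E$, the point $z_r$ arises in one of three ways.

- If Track aborts, then $\|\nabla f(z_r)\|\le C$ by Lemma 4.
- If Track completes, then $\|\nabla f(z_r)\|\le Y_r+C$ by Lemma 4 and (13).
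- If Track is skipped, apply Lemmas 2(a), 6(b) and 7 to the second pool. They give $|\nabla f(z_r)|_{V'}\le6\zeta+4/\ell\le1$. Since $\sin(V,V')<1/2$, (13) yields $\|\nabla f(z_r)\|\le2X_r+4$.

By (6) and (7), the event $\mathcal E^c$ contributes at most 2 to the expectation. Thus

$$\mathbb E\|\nabla f(z_r)\|\le3\,\mathbb E[D_r\mathbb I_{\mathcal E}]+C.$$

Averaging over $r$ gives a constant, and undoing the normalization gives (5).

**Cost.** Each duel discards a sample, so Survey$(A,x)$ calls Algorithm 1 $O(|A|)$ times. Opening a level-$k$ block calls it $O(N_k)$ times. The whole run therefore makes $O(\ell^4qT)$ calls, each of cost $O(n\log(nT))$. There are also $O(HR)$ votes, each of cost $O(\ell^3q^2)$. The total is $O(nqT\log^5(nT))$. ∎

## Appendix C: Proof of Theorem 2

Let $s$ be the minimum in the statement, and translate so that $x_0=0$. Write $t$ for the first coordinate of $x$. Let $\varphi$ have derivative

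$$\varphi'(t)=\min\{(2s+Lt)_+,\,4s\}.$$

Let $\xi$ be Bernoulli with mean $1/(5b)$. For $\vartheta\in\{1,3\}$, define

$$F_\vartheta(x;\xi)=\varphi(t)-5b\,\vartheta s\,\xi t,\qquad\text{so that}\qquad f_\vartheta(x)=\varphi(t)-\vartheta st.$$

Every sample function is $L$-smooth. The gradient variance is at most $5b\vartheta^2s^2\le45bs^2\le\sigma^2$. The functions $f_1$ and $f_3$ are convex and are minimized at $t=-s/L$ and $t=s/L$ respectively. Both have initial gap $s^2/(2L)\le\Delta$.

Consider a minibatch of size at most $b$. If all its samples are 0, its loss is $\varphi(t)$ in both instances. If it contains a 1, its derivative in $t$ is at most $4s-5\vartheta s<0$, so its loss is strictly decreasing in $t$ in both instances.

Every comparison therefore has the same answer for $\vartheta=1$ and $\vartheta=3$, and the output has the same law. Since $\|\nabla f_1(z)\|+\|\nabla f_3(z)\|\ge2s$ for every $z$, one of the two instances has $\mathbb E\|\nabla f_\vartheta(z)\|\ge s$. ∎

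## Appendix D: Auxiliary Lemmas

**Lemma 6.** *Let $V$ range over all lines and $\{0\}$.*

*(a) In a finite set of vectors, let $v_1$ have the largest norm and let $v_2$ be farthest from $\mathbb Rv_1$. The set lies in*

$$\mathcal K(v_1,v_2)=\{v:\|v\|\le\|v_1\|,\ |v|_{\mathbb Rv_1}\le|v_2|_{\mathbb Rv_1}\},$$

*and every $v\in\mathcal K(v_1,v_2)$ satisfies $|v|_V\le3\max\{|v_1|_V,|v_2|_V\}$.*

*(b) Fix $y$, and let $S$ consist of $N\ge4$ fresh samples. With probability at least $1-N^2e^{-\ell}$, there is a set of values of $\xi$ of probability at most $2\ell/N$, outside which*

$$|g_\xi(y)|_V\le3\max_{j\in S}|g_j(y)|_V\quad\text{for all }V.$$

*Proof.* (a) The inclusion holds by definition. The bound is immediate if $v_1=0$ or $V=\{0\}$. Otherwise let $s=\max\{|v_1|_V,|v_2|_V\}$. Since $\|v_2\|\le\|v_1\|$,

$$|v_2|_{\mathbb Rv_1}\le|v_2|_V+\|v_2\|\sin(V,\mathbb Rv_1)\le|v_2|_V+|v_1|_V\le2s.$$

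Any $v\in\mathcal K(v_1,v_2)$ can be written $cv_1+w$ with $|c|\le1$ and $\|w\|\le2s$. Hence $|v|_V\le3s$.

(b) Fix two indices $i,j$ of $S$, possibly equal, and condition on those samples. Suppose $g_\xi(y)$ falls outside $\mathcal K(g_i(y),g_j(y))$ with probability greater than $2\ell/N$. Then all the other gradients fall inside it with probability at most $e^{-2\ell(N-2)/N}\le e^{-\ell}$. Take a union bound over the $N^2$ pairs and apply (a) to the gradients of $S$. ∎

**Lemma 7.** *Suppose $|g_\xi(y)|_V\le\beta$ outside a set of probability at most $2p_H$. Then $|\nabla f(y)|_V\le2\beta+4/\ell$. Moreover, whenever $\mathbb P(B)\le p_k$,*

$$\mathbb E\big[|g_\xi(y)|_V\,\mathbb I_B\big]\le5p_k\beta+3/\ell.$$

*Proof.* Put $\phi=|\nabla f(y)|_V$. We have $|g_\xi(y)|_V\le\|g_\xi(y)-\nabla f(y)\|+\phi$. By Cauchy–Schwarz, the exceptional set contributes at most

$$\sigma\sqrt{2p_H}+2p_H\phi\le2/\ell+2p_H\phi$$

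to $\mathbb E|g_\xi(y)|_V$. Jensen's inequality then gives $\phi\le\beta+2/\ell+\phi/2$, which is the first claim. The expectation in the second claim is at most $p_k\beta+2/\ell+2p_H\phi$. Insert the bound on $\phi$ and use $p_H\le p_k\le1/8$. ∎

**Lemma 8.** *The mean of $N$ independent, identically distributed vectors of norm at most $\tau$ is within $3\tau\sqrt{\ell/N}$ of its expectation with probability at least $1-e^{-\ell}$.*

*Proof.* The expected distance is at most $\tau/\sqrt N$. Changing one vector changes the distance by at most $2\tau/N$. By McDiarmid's inequality, the distance exceeds its expectation by more than $\tau\sqrt{2\ell/N}$ with probability at most $e^{-\ell}$. ∎
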